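# SHARP LIMITS ON REDUCING VERTICAL COMPLEMENTARITY CONSTRAINTS TO COMPLEMENTARITY PAIRS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pang, Xu and Lv proved that the inexact log-exponential regularization of a mathematical program with vertical complementarity constraints (MPVCC) has C-stationary limits under MPVCC-MFCQ. We ask how far such theorems can be obtained or strengthened by reduction to ordinary complementarity constraints (MPCC). We allow any $C^1$ system with auxiliary variables and complementarity pairs that describes $m$ vertical constraints of length $l$ and is independent of the problem data. For $l\ge3$, no such system has all of the following properties: the auxiliary variables are locally bounded, MPVCC-LICQ implies MPCC-MFCQ, and M-stationary points give C-stationary points. Any two of them can be achieved. Under the MPCC Abadie condition, the third property requires $m(l-1)$ pairs, and this bound is attained. An affine system with fewer pairs creates local minimizers that are not C-stationary, already at points with at most $m+1$ active functions. For a single constraint with bounded values, the least number of pairs in an affine system drops from $l-1$ to $(2+o(1))\log_2 l$ if such minimizers have to be excluded only where the third smallest value exceeds a fixed positive margin.

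*2020 Mathematics Subject Classification.* Primary: 90C30, 90C33; Secondary: 90C46.

*Key words and phrases.* Vertical complementarity constraints, reformulation, lower bound, constraint qualification, C-/M-stationarity.

## 1. Introduction

Our subject is the mathematical program with vertical complementarity constraints (MPVCC)

$$
\begin{aligned}
\min\quad & f(z)\\
\text{s.t.}\quad & \min\{F_{i1}(z),\dots,F_{il}(z)\}=0,\quad i=1,\dots,m,\\
& g(z)\le0,\quad h(z)=0,
\end{aligned}\tag{1}
$$

where $l\ge2$ and all functions are continuously differentiable. It was studied by Scheel and Scholtes [14]. For $l=2$ it is a mathematical program with complementarity constraints (MPCC), and we call a constraint of length two a *pair*.

Many regularization methods are available for MPCC, and the usual assumption in their analysis is MPCC-MFCQ or MPCC-LICQ [6, 9]. Methods for MPVCC have been developed separately. Zhang, Lin and Zhang [19] replace the $i$-th constraint by $\sum_j\exp(-F_{ij}(z)/t)=1$. Pang, Xu and Lv [13, Theorem 3.2] show that limits of inexact KKT points of these problems are C-stationary under MPVCC-MFCQ. They also remark that the scheme of Kanzow and Schwartz [8], whose exact KKT points have M-stationary limits, does not apply to (1). Recently, Wang, Themelis and Patrinos [17] gave a smoothed augmented Lagrangian method for (1) under weaker constraint qualifications.

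It is natural to ask whether a separate theory is needed. Put $x_{ij}=F_{ij}(z)$, $u_{i1}=0$ and $u_{il}=x_{il}$, and introduce variables $u_{i2},\dots,u_{i,l-1}$. The vertical constraints are then equivalent to the *chain*

$$
\min\{x_{ij}-u_{ij},\ u_{i,j+1}-u_{ij}\}=0,\qquad i=1,\dots,m,\quad j=1,\dots,l-1,\tag{2}
$$

which says that $u_{ij}=\min\{x_{ij},\dots,x_{il}\}$. Log-exponential smoothing of the pairs in (2), followed by elimination of $u$, even gives the regularized problem of [13] exactly. However, the chain can destroy the constraint qualification (Example 1).

To transfer a convergence theorem stated under MPCC-MFCQ, a reformulation should do three things. It should keep the auxiliary variables bounded, so that accumulation points exist. It should carry the constraint qualification from (1) to the MPCC. It should carry stationarity back to (1). We call these properties *bounded*, *regular* and *sound*. For $C^1$ reformulations that use the data only through the values $F_{ij}(z)$, we prove the following.

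* For $l\ge3$, no reformulation is bounded, regular and sound, whatever its size (Theorem 3.6). Any two of the properties are compatible (Section 5).
* A sound reformulation that satisfies the MPCC Abadie condition has at least $m(l-1)$ pairs (Theorem 3.4). So the chain is optimal, although $m\lceil\log_2l\rceil$ pairs in an affine system suffice to describe the feasible set.
* For some linear problem satisfying MPVCC-LICQ, an affine reformulation with fewer than $m(l-1)$ pairs has a local minimizer that is not C-stationary and at which at most $m+1$ of the $F_{ij}$ vanish (Theorem 3.2).
* Let $m=1$ and $2\le k\le\sqrt l$, and let the values $F_{1j}$ be bounded. If such minimizers have to be excluded only where at most $k$ values are below a fixed positive margin, then the least number of pairs in an affine reformulation is of order $k\log l$. For $k=2$ it is $(2+o(1))\log_2l$ (Theorem 4.1).

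Nesting of minima is folklore, and the relation between nested nonsmooth expressions and MPCC is analyzed in [4]. Logarithmic formulations of disjunctions, and bounds on their size, are due to Vielma and Nemhauser [16] and Huchette and Vielma [7]. They concern mixed-integer programming, where stationarity plays no role. It is known that auxiliary variables can create local minimizers [1, 2], and Stein [15] lifts MPCC to smooth problems. The closest work is that of Levin, Kileel and Boumal [10]. They show that a parametrization by a smooth manifold preserves local minimizers exactly when it is open, and that it can preserve first-order stationarity only where the tangent cone is linear. We use their idea of openness. To our knowledge, neither the bound $m(l-1)$ nor the impossibility result has appeared before.

Section 2 collects the definitions. The lower bounds are proved in Section 3, and the logarithmic reformulation is constructed in Section 4. The examples in Section 5 show that the results are sharp, and Section 6 concludes.

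We use the following notation. For $x\in\mathbb R^{m\times l}$, let $I(x)=\{(i,j)\mid x_{ij}=0\}$. The unit vectors and unit matrices are $e_j$ and $e_{ij}$. The relative interior is denoted by $\operatorname{ri}$, and $\pi(x,u)=x$. Finally,

$$
D=\{x\in\mathbb R^{m\times l}\mid \min_jx_{ij}=0,\ i=1,\dots,m\},\qquad d=m(l-1).
$$

## 2. Preliminaries

We first recall the notions for (1). The case $l=2$ gives the corresponding notions for MPCC.

**Definition 2.1.** [11, 14] Let $z$ be feasible for (1). Suppose that

$$
\nabla f(z)+\sum_i\lambda_i\nabla g_i(z)+\sum_i\mu_i\nabla h_i(z)-\sum_{i,j}\Gamma_{ij}\nabla F_{ij}(z)=0,
$$

where $\lambda\ge0$, $\lambda_ig_i(z)=0$ and $\Gamma_{ij}F_{ij}(z)=0$.

(i) $z$ is *C-stationary* if the multipliers can be chosen with $\Gamma_{ij}\Gamma_{ij'}\ge0$ for all $i,j,j'$.

(ii) $z$ is *M-stationary* if they can be chosen so that, for $j\ne j'$, either $\Gamma_{ij}\Gamma_{ij'}=0$ or both factors are positive.

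**Definition 2.2.** [14] *MPVCC-LICQ* holds at $z$ if the gradients of the $h_i$ and of the active $g_i$ and $F_{ij}$ are linearly independent. *MPVCC-MFCQ* holds if the gradients of the $h_i$ and of the active $F_{ij}$ are linearly independent, and some vector orthogonal to them is a strict descent direction for all active $g_i$.

Equivalently, MPVCC-MFCQ says that no nontrivial combination of the active gradients, with nonnegative coefficients for the $g_i$, is zero.

**Definition 2.3.** Consider a system in the variable $y=(x,u)$,

$$
a(y)\le0,\qquad c(y)=0,\qquad \min\{G_b(y),H_b(y)\}=0,\quad b=1,\dots,r,\tag{3}
$$

with $C^1$ functions and solution set $L$. It is a *lifting with $r$ pairs* if $\pi(L)=D$. The associated *reformulation* of (1) is the MPCC in $(z,u)$ obtained by replacing the vertical constraints by (3) with $x=F(z)$. The lifting is

(i) *bounded* if $L\cap\pi^{-1}(X)$ is bounded for every bounded set $X$;

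(ii) *regular* if, whenever a problem (1) satisfies MPVCC-LICQ at $z$, its reformulation satisfies MPCC-MFCQ at every feasible $(z,u)$;

(iii) *sound* if, whenever a problem (1) satisfies MPVCC-LICQ at $z$ and $(z,u)$ is M-stationary for its reformulation, $z$ is C-stationary.

Conditions (ii) and (iii) are deliberately weak. A lifting that preserves LICQ or MFCQ is regular. A lifting that carries back C-stationarity or M-stationarity is sound. The dimensions of $u$, $a$ and $c$ are unrestricted, and (3) may couple different rows of $x$.

For $y\in L$, let $\beta(y)=\{b\mid G_b(y)=H_b(y)=0\}$. The *linearized cone* $T(y)$ consists of the vectors $v$ such that

* $\nabla a_i(y)^Tv\le0$ for the active $a_i$, and $\nabla c(y)^Tv=0$;
* for $b\notin\beta(y)$, the vanishing member of the pair has derivative zero along $v$;
* $\min\{\nabla G_b(y)^Tv,\nabla H_b(y)^Tv\}=0$ for $b\in\beta(y)$.

The Abadie condition *MPCC-ACQ* holds at $y$ if $T(y)$ is the tangent cone of $L$ at $y$. We use two known facts. MPCC-ACQ holds for affine systems and under MPCC-MFCQ [3]. Every local minimizer of an MPCC with affine constraint functions is M-stationary [18].

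We call a matrix $\Gamma$ *mixed* if one of its rows has both a positive and a negative entry. Our test problems are

$$
\min\ \langle\Gamma,x\rangle\quad\text{s.t.}\quad x\in D.\tag{4}
$$

They have the form (1) with $F$ the identity, and they satisfy MPVCC-LICQ everywhere. If $\Gamma$ is mixed, then (4) has no C-stationary point.

**Definition 2.4.** A point of $L$ is *spurious* if it is a local minimizer of $\langle\Gamma,x\rangle$ on $L$ for some mixed $\Gamma$.

Next we describe the geometry. For an index set $J$ that meets every row, put

$$
D_J=\{x\mid \min_{j:(i,j)\in J}x_{ij}=0,\ i=1,\dots,m\}.
$$

The tangent cone of $D$ at $x$ is $D_{I(x)}$. The set $D_J$ is the union of the $d$-dimensional *branches* $B_\tau=\{x\mid x_\tau=0,\ x_J\ge0\}$, where $\tau\subseteq J$ contains one index from each row. By averaging, every convex subset of $D_J$ lies in one branch. The map $x\mapsto(x_{ij}-x_{il})_{j<l}$ is a piecewise linear homeomorphism from $D_J$ onto $\mathbb R^d$. We also note:

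$$
\text{a nonzero matrix that vanishes on }\tau\text{ can be made mixed by changing one entry in }\tau.\tag{5}
$$

Suppose that (3) is affine and $\pi(L)\subseteq D_J$. Let $P=\{y\mid a\le0,\ c=0,\ G\ge0,\ H\ge0\}$. For $\sigma\in\{0,1\}^r$, the *piece* $P_\sigma$ is the face of $P$ on which $G_b=0$ if $\sigma_b=0$ and $H_b=0$ if $\sigma_b=1$. The polyhedron $K_\sigma=\pi(P_\sigma)$ lies in a branch. We call the piece *full* if $\dim K_\sigma=d$. For $y\in L$, the set

$$
\Sigma(y)=\{\sigma\mid y\in P_\sigma\}
$$

is a subcube of dimension $|\beta(y)|$. Near $y$, the set $L$ is the union of the pieces indexed by $\Sigma(y)$.

If $\pi(L)$ contains a neighborhood of $x$ in $D_J$, then some full piece has a point above $x$. Indeed, all $K_\sigma$ are closed, and those of lower dimension are nowhere dense in $D_J$.

## 3. Lower bounds for reformulations

All results of this section rest on the following lemma. It shows that good behavior at points with at most $m+1$ zeros propagates to points with arbitrarily many zeros.

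**Lemma 3.1.** *Let (3) be affine with $\pi(L)\subseteq D_J$, and let $U\subseteq\mathbb R^{m\times l}$ be open. Assume that there is no spurious point above any $x\in U$ with $|I(x)\cap J|\le m+1$. Let $y$ belong to a full piece, with $x=\pi(y)\in U$. Then*

*(i) the projections of the full pieces containing $y$ cover a neighborhood of $x$ in $D_J$;*

*(ii) $|\beta(y)|\ge|I(x)\cap J|-m$.*

**Proof.** We first show that facets can be crossed. Let $P_\sigma$ be full with $K_\sigma\subseteq B_\tau$, and let $\Phi$ be a facet of $K_\sigma$ that meets $U$. The set $Q=P_\sigma\cap\pi^{-1}(\Phi)$ is a face of $P$, and $\pi(\operatorname{ri}Q)=\operatorname{ri}\Phi$. Choose $\hat y\in\operatorname{ri}Q$ with $\hat x=\pi(\hat y)\in U$.

An entry indexed by $J$ that vanishes at a point of $\operatorname{ri}\Phi$ vanishes on $\Phi$. Since $\dim\Phi=ml-m-1$, there are $m$ or $m+1$ such entries. Hence $\hat y$ is not spurious.

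Let $\nu$ be the inner normal of $\Phi$ in the span of $B_\tau$, and put

$$
A=\{x'\mid x'_\tau=0,\ \langle\nu,x'-\hat x\rangle\ge0\}.
$$

If all pieces containing $\hat y$ projected into $A$, then $\hat y$ would be spurious by (5). So $K_{\sigma'}\not\subseteq A$ for some $\sigma'\in\Sigma(\hat y)$. The face $P_{\sigma'}$ contains a relative interior point of $Q$, and therefore

$$
Q\subseteq P_{\sigma'}.\tag{6}
$$

Thus $K_{\sigma'}$ contains $\Phi$ and a point outside the affine hull of $\Phi$, so $P_{\sigma'}$ is full.

Near a point of $\operatorname{ri}\Phi$, the set $D_J$ is the union of two $d$-dimensional half-spaces bounded by the affine hull of $\Phi$. They belong to one branch if $m$ entries vanish, and to two branches if $m+1$ entries vanish. One of them is $A$, which $K_\sigma$ fills locally. By convexity, $K_{\sigma'}$ fills the other locally. Hence $K_\sigma\cup K_{\sigma'}$ is a neighborhood in $D_J$ of every point of $\operatorname{ri}\Phi$.

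(i) Let $\mathcal F$ index the full pieces containing $y$, and let $K=\bigcup_{\sigma\in\mathcal F}K_\sigma$. Choose a connected open neighborhood $O$ of $x$ in $D_J$ that meets only those facets of these $K_\sigma$ which contain $x$. Let $Z$ be the union of their faces of dimension at most $d-2$.

If $\sigma\in\mathcal F$ and the facet $\Phi$ of $K_\sigma$ contains $x$, then $y\in Q$, and (6) gives $\sigma'\in\mathcal F$. It follows that $K\cap(O\setminus Z)$ is open in $O\setminus Z$. It is also nonempty and relatively closed. Removing finitely many polyhedra of dimension at most $d-2$ from a connected open subset of $\mathbb R^d$ leaves a connected dense subset. Hence $O\setminus Z\subseteq K$, and then $O\subseteq K$.

(ii) We use induction on $|I(x)\cap J|$. There is nothing to prove if this number is $m$. Otherwise, choose $(i,j)\in I(x)\cap J$ in a row that contains another index of $I(x)\cap J$.

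By (i), a full piece containing $y$ has a point above $x+\varepsilon e_{ij}$ for some $\varepsilon>0$. Let $y'\ne y$ lie on the segment from $y$ to that point, close to $y$. Then $\Sigma(y')\subseteq\Sigma(y)$, and the induction hypothesis gives $|\beta(y')|\ge|I(x)\cap J|-m-1$.

Again by (i), some $K_\sigma$ with $\sigma\in\Sigma(y)$ contains a point whose only zero in row $i$ of $J$ is $(i,j)$. The entry $x_{ij}$ then vanishes on $K_\sigma$, so $\sigma\notin\Sigma(y')$. Thus $\Sigma(y')$ is a proper subcube of $\Sigma(y)$, and $|\beta(y)|\ge|\beta(y')|+1$. $\square$

**Theorem 3.2.** *Let (3) be affine with $r<m(l-1)$ pairs. Suppose that $\pi(L)\subseteq D$ and that $\pi(L)$ contains a neighborhood of $0$ in $D$. Then there are spurious points $(x,u)$ with $|I(x)|\le m+1$ and $x$ arbitrarily close to $0$.*

**Proof.** Otherwise Lemma 3.1 applies in a neighborhood of $0$, with $J$ the set of all indices. A point $y$ of a full piece above $0$ then satisfies $r\ge|\beta(y)|\ge ml-m$. $\square$

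We now pass to nonlinear liftings by linearization.

**Lemma 3.3.** *Let a sound lifting satisfy MPCC-ACQ at $y$, and let $x=\pi(y)$. Regard $T(y)$ as the solution set of an affine system with $|\beta(y)|$ pairs. Then $T(y)$ has no spurious point, every piece that is maximal under inclusion is full, and $\pi(T(y))=D_{I(x)}$.*

**Proof.** By MPCC-ACQ we have $\pi(T(y))\subseteq D_{I(x)}$. Let $v$ be a local minimizer of $\langle\Gamma,\pi(\cdot)\rangle$ on $T(y)$. Then $v$ is M-stationary for this affine problem. For a pair whose members do not both vanish at $v$, one of the two multipliers is zero. Hence the same multipliers show that $y$ is M-stationary for the reformulation of (4). By soundness, $\Gamma$ is not mixed.

Let $P_\sigma$ be a maximal piece and $v\in\operatorname{ri}P_\sigma$. Every piece containing $v$ contains $P_\sigma$, so $T(y)$ coincides with $P_\sigma$ near $v$. Let $K_\sigma\subseteq B_\tau$. If $\dim K_\sigma<d$, some nonzero matrix vanishing on $\tau$ is orthogonal to the cone $K_\sigma$. Then $v$ is spurious by (5), which is impossible. So $P_\sigma$ is full.

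The origin lies in every piece, and the $K_\sigma$ are cones. The last assertion therefore follows from Lemma 3.1(i). $\square$

**Theorem 3.4.** *If a sound lifting satisfies MPCC-ACQ at $y=(x,u)$, then*

$$
|\beta(y)|\ge|I(x)|-m.
$$

*In particular, a sound lifting that satisfies MPCC-ACQ at some point above $x=0$ has at least $m(l-1)$ pairs.*

**Proof.** By Lemma 3.3, we may apply Lemma 3.1(ii) to $T(y)$ at the origin, with $J=I(x)$. $\square$

For the rest of this section let $l\ge3$. Fix $\bar x\in D$ whose zeros are $(1,1),(1,2),(1,3)$ and $(i,1)$ for $i\ge2$. We write $x_1,x_2,x_3$ for $x_{11},x_{12},x_{13}$ and regard them as functions of $y$. The next lemma says that, to first order, a sound lifting satisfying MPCC-MFCQ above $\bar x$ is a chain.

**Lemma 3.5.** *Let a sound lifting satisfy MPCC-MFCQ at a point $y$ above $\bar x$. Then each of $\nabla x_1,\nabla x_2,\nabla x_3$ is a unique linear combination of the gradients of $c$ and of those $G_b,H_b$ that vanish at $y$.*

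*Let $\gamma_b(y),\delta_b(y)\in\mathbb R^3$ be the coefficients of $\nabla G_b(y)$ and $\nabla H_b(y)$, taken to be zero for a function that does not vanish. There are exactly two pairs for which both vectors are nonzero. After renumbering the pairs, exchanging members within pairs and permuting $x_1,x_2,x_3$, their sign patterns are*

$$
\gamma_1=(+,0,0),\quad\delta_1=(0,+,0),\quad\gamma_2=(0,0,+),\quad\delta_2=(+,+,0).\tag{7}
$$

**Proof.** Let $V$ be the orthogonal complement of the listed gradients, which are linearly independent. Choose $v_0\in V$ with $\nabla a_i(y)^Tv_0<0$ for all active $a_i$.

The vector $v_0$ lies in every piece of $T(y)$. Since $\pi(T(y))=D_{I(\bar x)}$, every branch contains some $K_\sigma$. So $\pi(v_0)$ lies in all branches, and hence vanishes on $I(\bar x)$. We can therefore satisfy the linearized inequalities by adding a large multiple of $v_0$, without changing $x_1,x_2,x_3$.

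Applying this to $\pm v$ for $v\in V$ shows that $x_1,x_2,x_3$ vanish on $V$. This proves the first assertion. It also follows that every piece contains a point lying in no other piece. By Lemma 3.3, all pieces are full.

Call $\gamma_b,\delta_b$ for $b\in\beta(y)$ the *generators*, and call a choice of one generator from each of these pairs a *selection*. The images of the pieces under $(x_1,x_2,x_3)$ are the cones spanned by the selections. These cones are two-dimensional, and their union is the boundary of $\mathbb R^3_+$.

Each of $e_1,e_2,e_3$ is thus a positive multiple of a generator. The three generators cannot come from three different pairs, since their sum is positive. So we may assume that $\gamma_1,\delta_1,\gamma_2$ are as in (7).

A generator of any further pair can be selected together with $\gamma_1,\gamma_2$, and also together with $\delta_1,\gamma_2$. Its first two entries are therefore zero.

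Now take a selection whose cone contains $(1,1,0)$. The sum of its members from pairs 1 and 2 has positive first and second entries. Hence the selection uses $\delta_2$, and the third entry of $\delta_2$ is zero. Any generator of a further pair can be added to this sum, so all such generators vanish. Finally, both $\{\gamma_1,\delta_2\}$ and $\{\delta_1,\delta_2\}$ span two-dimensional cones, which gives $\delta_2=(+,+,0)$. $\square$

**Theorem 3.6.** *If $l\ge3$, then no lifting is bounded, regular and sound.*

**Proof.** Suppose that such a lifting exists. Regularity, applied to (4), gives MPCC-MFCQ on $L$. The set $Y=L\cap\pi^{-1}(\bar x)$ is nonempty and compact.

*Step 1. The pattern (7) is locally constant on $Y$.* Let $y'\in Y$ be near $y\in Y$. Every $G_b$ or $H_b$ that vanishes at $y'$ vanishes at $y$. The gradients used at $y$ remain linearly independent near $y$. Hence $\gamma_b$ and $\delta_b$ are continuous on $Y$.

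The two distinguished pairs at $y$ are therefore the distinguished pairs at $y'$. Their five positive entries remain positive, and by Lemma 3.5 they have no other nonzero entries.

Fix a labeling for which (7) holds at some point of $Y$. The set $Y_0$ of all points of $Y$ at which it holds is open and closed in $Y$. Put

$$
L_0=\{y\in L\mid G_1(y)=H_1(y)=G_2(y)=0\}.
$$

*Step 2. Every $y\in Y_0$ is a limit of points of $L_0$ with $x_2>0$, and near $y$,*

$$
y'\in L_0,\quad x_2(y')>0\quad\Longrightarrow\quad x_1(y')>0.\tag{8}
$$

Prescribe rates of change for $(G_1,H_1,G_2,H_2)$. Prescribe the rate zero for $c$ and for all other $G_b,H_b$ that vanish at $y$. By MPCC-MFCQ, some direction $v$ has these rates at $y$ and strictly decreases all active $a_i$.

Complete the functions with prescribed rates to a $C^1$ chart around $y$. Starting from any $y'\in L$ near $y$, move along the straight line in this chart that corresponds to $v$. The resulting curve has exactly the prescribed rates, and its initial velocity tends to $v$ as $y'\to y$. It stays in $L$ for small positive times, provided pairs 1 and 2 remain complementary.

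By (7), the rates $(0,0,0,1)$ starting from $y$ give points of $L_0$ with $x_2>0$.

Now let $y'\in L_0$ be near $y$ with $x_2(y')>0$. If $H_2(y')=0$, the rates $(1,0,1,0)$ make the whole first row of $x$ positive, which is impossible. So $H_2(y')>0$, and the rates $(0,0,0,-1)$ are admissible. They strictly decrease $x_1$. Since $x_1\ge0$ on $L$, we obtain (8).

*Step 3. An extremal point.* Choose an open set $N\supseteq Y_0$ on which (8) holds and whose closure misses $Y\setminus Y_0$. Its boundary misses $Y$. Since the lifting is bounded, there is $\varepsilon>0$ such that no point of $L\cap\partial N$ satisfies $\|x-\bar x\|\le\varepsilon$. We take $\varepsilon$ smaller than every positive entry of $\bar x$.

Choose $\hat y\in L_0\cap N$ whose projection $\hat x$ satisfies $\hat x_2>0$ and $\|\hat x-\bar x\|\le\varepsilon$. Let $S$ be the segment obtained from $\hat x$ by lowering the entry $x_1$ to zero. It stays within distance $\varepsilon$ of $\bar x$, so $L_0\cap N\cap\pi^{-1}(S)$ is compact. Let $y^*=(x^*,u^*)$ minimize $x_1$ on this set. By (8), $x_1^*>0$. Hence $x^*$ has exactly one zero in each row, and these entries vanish at all points of $L$ near $y^*$.

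*Step 4. Failure of regularity.* By Step 3, $y^*$ is a local minimizer of $x_1$ under the following constraints: $a\le0$ and $c=0$, each $G_b$ or $H_b$ that vanishes at $y^*$ equals zero, and the positive entries of $x^*$ other than $x_1$ keep their values. The Fritz John conditions give multipliers, not all zero, such that

$$
(\Gamma,0)+\sum_i\lambda_i\nabla a_i+\sum_i\mu_i\nabla c_i+\sum_b(\alpha_b\nabla G_b+\omega_b\nabla H_b)=0\quad\text{at }y^*.\tag{9}
$$

Here $\lambda\ge0$, only active functions occur, and $\Gamma$ vanishes on $I(x^*)$. We have $(\lambda,\mu,\alpha,\omega)\ne0$, since otherwise (9) gives $\Gamma=0$ as well.

Consider (1) without $g$ and $h$, and with

$$
F(z)=x^*+\sum_{(i,j)\in I(x^*)}z_ie_{ij},\qquad z\in\mathbb R^m.
$$

It satisfies MPVCC-LICQ at $z=0$. The components of (9) belonging to $I(x^*)$ and to $u$ show that its reformulation violates MPCC-MFCQ at $(0,u^*)$. This contradicts regularity. $\square$

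**Remark 1.** The problem constructed in Step 4 is strictly complementary, and its inactive functions are constant. Thus a bounded sound lifting that satisfies MPCC-MFCQ above a threefold zero must lose it on a problem that is locally a system of independent linear equations.

## 4. A reformulation with logarithmically many pairs

Theorem 3.2 produces spurious points at which few functions vanish, but many others may be nearly zero there. We now show that this is essential.

Let $m=1$, $2\le k<l$ and $0\le\eta<1$. Consider the relatively open subset

$$
\Omega=\{x\in D\mid \max_jx_j<1,\ \text{and } x_j\le\eta\text{ for at most }k\text{ indices }j\}
$$

of $D$. Let $r(l,k,\eta)$ be the least number of pairs in an affine system (3) that satisfies $\pi(L)=D\cap[0,1]^l$ and has no spurious point above $\Omega$.

We say that $\pi$ is *open at* $y\in L$ if it maps neighborhoods of $y$ in $L$ to neighborhoods of $\pi(y)$ in $D$. In that case a local minimizer $(z,u)$ of a reformulation with $(F(z),u)=y$ gives a local minimizer $z$ of (1), for all data $f,g,h,F$. In particular, $y$ is not spurious.

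**Theorem 4.1.** *(i) $r(l,k,0)=l-1$.*

*(ii) For $0<\eta<1$, the number $r=r(l,k,\eta)$ satisfies*

$$
\log_3\sum_{i=1}^k\binom li\ \le\ r\ \le\ k\lceil\log_2(3l)\rceil+k,\qquad r\,2^{r-1}\ge\binom l2.
$$

*The upper bound holds for a system with $O(kl)$ variables and constraints for which $\pi$ is open at every point above $\Omega$. Consequently, $r(l,2,\eta)=2\log_2l+O(\log\log l)$, and $r(l,k,\eta)=\Theta(k\log l)$ for $k\le\sqrt l$, uniformly in $\eta$.*

**Proof.** Part (i) follows from Theorem 3.2 and from the chain (2) with the bounds $x_j\le1$, for which $\pi$ is a homeomorphism onto its image. Let $\eta>0$.

*Lower bounds.* Give each $\sigma$ with $P_\sigma\ne\emptyset$ a color $j$ such that $x_j=0$ on $K_\sigma$. For a nonempty set $I$ of at most $k$ indices, choose $x\in\Omega$ with zero set $I$, and choose $y$ above $x$ in a full piece. All colors in $\Sigma(y)$ belong to $I$. By Lemma 3.1(i), each $j\in I$ occurs, because there are points near $x$ whose only zero is $j$.

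Different sets $I$ thus give different subcubes, and $\{0,1\}^r$ has $3^r$ subcubes. If $|I|=2$, the subcube contains an edge whose ends have the two colors of $I$. The cube has $r2^{r-1}$ edges. This proves both lower bounds.

*Construction.* We use $k$ pointers $s_1,\dots,s_k\in[0,2l-1]$. A pointer reads the entry $x_j$ when it lies in $\Pi_j=[2j-2,2j-1]$. The pointers are steered by the partial sums of a weight vector, as in systematic sampling [12]. Put

$$
\Delta_j(s)=\operatorname{dist}(s,\Pi_j),\qquad\Delta(s)=\min_j\Delta_j(s),\qquad\theta_i=\frac{ik}{k+1},\qquad\varepsilon=\frac1{2k+2}.
$$

Let $\psi:\mathbb R\to(0,\infty)$ be strictly increasing and affine on each interval between consecutive integers, with $\psi(0)=\varepsilon$ and $\psi(1)=2k$. Then $\psi(1/2)>k$.

Introduce variables $w\in\mathbb R^l$, $\zeta\in\mathbb R^k$ and $v,\bar v\in\mathbb R$. Write $W_j=w_1+\dots+w_j$ and $W_0=0$. For $i=1,\dots,k$ and $j=1,\dots,l$, impose

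$$
0\le x_j\le1,\quad 0\le w_j\le1,\quad W_l=k,\quad x_j\ge\eta(1-w_j)-v,\tag{10}
$$

$$
\theta_i-W_j\le\psi(s_i-2j),\qquad W_j-\theta_i\le\psi(2j-1-s_i)\qquad(j<l),\tag{11}
$$

$$
|\zeta_i-x_j|\le\Delta_j(s_i),\qquad\zeta_i\ge\Delta(s_i),\tag{12}
$$

$$
\Delta(s_i)\le\bar v,\quad\zeta_i+v-\eta\le\bar v,\quad|W_{j-1}-i+1|+|W_j-i|\le\bar v+2k\Delta_j(s_i),\tag{13}
$$

$$
\min\{v,\bar v\}=0,\qquad\min\{\zeta_1,\dots,\zeta_k\}=0.\tag{14}
$$

By (2), the constraints (14) need $k$ pairs. All functions of $s_i$ above are continuous, and they are affine on the $3l-2$ segments formed by the $\Pi_j$ and the halves of the gaps between them.

We model these functions as in [16]. Label the segments by distinct binary words of length $\lceil\log_2(3l)\rceil$, so that consecutive words differ in one bit. Place nonnegative weights with sum one on the breakpoints. Let $G_b$ be the total weight of the breakpoints all of whose adjacent segments have $b$-th bit 1, and define $H_b$ likewise for the bit 0. These pairs are complementary exactly when the weights are carried by the ends of one segment. Then $s_i$ and all our functions of $s_i$ are linear in the weights, and the weights depend continuously on $s_i$. We obtain an affine system of the stated size.

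We record three properties.

(a) *For $x\in[0,1]^l$ and any $s_i$, the solutions $\zeta_i$ of (12) form a nonempty interval whose ends depend continuously on $(x,s_i)$.* Indeed, $\Delta_j+\Delta_{j'}\ge1$ for $j\ne j'$, and $x_j+\Delta_j\ge\Delta$. If $s_i\in\Pi_j$, the interval is $\{x_j\}$. If $\zeta_i=0$, then $s_i$ lies in some $\Pi_j$ and $x_j=0$.

(b) *If $w_j=1$, then (11) forces $s_i\in\Pi_j$ for some $i$.* The interval $[W_{j-1}+\varepsilon,W_j-\varepsilon]\subset(0,k)$ has length $k/(k+1)$, so it contains some $\theta_i$. Since $\psi(0)=\varepsilon$, the inequalities (11) and the range of $s_i$ give $2j-2\le s_i\le2j-1$.

(c) *For fixed $i$, all active inequalities in (11) become strict when $s_i$ is moved slightly in a suitable direction.* If the first inequality is active for $j$, then $W_j<\theta_i$ and $s_i<2j+\frac12$. If the second is active for $j'$, then $W_{j'}>\theta_i$ and $s_i>2j'-\frac32$. Both together would give $j'>j$ and $j'<j+1$, which is impossible. We increase $s_i$ in the first case and decrease it in the second. The same bounds show that $s_i$ stays in its range.

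*The projection.* By (a), $\pi(L)\subseteq D\cap[0,1]^l$. Conversely, let $x\in D\cap[0,1]^l$. Let $j_1<\dots<j_k$ index $k$ smallest entries, and let $\xi$ be the smallest remaining entry. Take $w=\sum_ie_{j_i}$, $s_i=2j_i-\frac32$ and $\zeta_i=x_{j_i}$. Then $W_{j_i-1}=i-1<\theta_i<i=W_{j_i}$, and (11) holds because $\psi(1/2)>k$. If $\xi\ge\eta$, take $v=0$ and $\bar v$ large. Otherwise take $v=\eta-\xi$ and $\bar v=0$. In both cases (10)–(14) hold.

*Openness.* Fix a solution with $x\in\Omega$, and let $x'\to x$ in $D$. We construct solutions above $x'$ that converge to the given one.

Suppose first that $v>0$, so that $\bar v=0$. By (13), each $s_i$ lies in some $\Pi_{j_i}$, with $W_{j_i-1}=i-1$ and $W_{j_i}=i$. The indices $j_i$ are therefore distinct, $w=\sum_ie_{j_i}$, and $x_{j_i}<\eta$. Since $x\in\Omega$, all other entries exceed $\eta$. We keep $w$, $s$ and $\bar v$, and set $\zeta_i'=x'_{j_i}$ and $v'=v-\|x'-x\|_\infty$. This satisfies (10)–(14) for $x'$ near $x$.

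Suppose now that $v=0$, and keep $v'=0$. At most $k$ entries of $x'$ are below $\eta$, so (10) is solvable for $w'$. By Hoffman's bound [5], the distance from a point to the solution set of a solvable linear system with a fixed matrix is at most a constant times the residual. Hence we can take $w'\to w$.

By (c), we can choose $s'\to s$ satisfying (11). By (a), we can choose $\zeta'\to\zeta$ satisfying (12). Some entry $x'_j$ is zero, which forces $w'_j=1$. Then (b) and (a) give $\min_i\zeta_i'=0$. Finally, let $\bar v'$ be the least number not below $\bar v$ that satisfies (13). Then $\bar v'\to\bar v$.

In both cases the remaining variables are continuous functions of $s'$ and $\zeta'$. $\square$

**Remark 2.** The upper bound in Theorem 4.1(ii) concerns local minimizers. We do not claim that (10)–(14) is regular or sound.

## 5. Examples

The following examples show that the bounds of Section 3 are attained, and that no assumption in Theorems 3.4 and 3.6 can be dropped.

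**Example 1 (bounded and sound).** The chain (2) is affine and bounded, has $m(l-1)$ pairs, and projects homeomorphically onto $D$. We show that it carries back C- and M-stationarity.

Fix a row and omit its index. Let $\alpha_j$ and $\omega_j$ be the multipliers of $x_j-u_j$ and $u_{j+1}-u_j$. The resulting coefficients of the $\nabla F_j$ are $\Gamma_j=\alpha_j$ for $j<l$ and $\Gamma_l=\omega_{l-1}$. Stationarity in $u$ gives

$$
\omega_j=\Gamma_{j+1}+\dots+\Gamma_l,\qquad j=1,\dots,l-1.\tag{15}
$$

At a C-stationary point we have $\alpha_j\omega_j\ge0$ for all $j$. Backward induction shows that no two $\Gamma_j$ have opposite signs.

If $\Gamma_j\ne0$, then $\omega_1,\dots,\omega_{j-1}$ are nonzero, so $u_j=u_1=0$. Also $x_j=u_j$, because $\alpha_j\ne0$ or $j=l$. Thus $\Gamma$ is supported on the active indices, and $z$ is C-stationary. At an M-stationary point, $\alpha_j<0$ implies $\omega_j=0$. Hence at most one $\Gamma_j$ is negative, and $z$ is M-stationary.

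The chain is not regular. For the constraint $\min\{z,1,1\}=0$, its second pair is $\min\{1-u_2,1-u_2\}=0$, whose members have equal gradients.

**Example 2 (regular and sound).** Introduce free variables $v_{ij}$, and replace $x_{ij}$ by $\tilde x_{ij}=\exp(v_{ij})x_{ij}$ throughout (2). This lifting has $m(l-1)$ pairs, and it is sound by the argument of Example 1.

Consider a vanishing combination of the active gradients of the reformulation, and let $\Gamma_{ij}$ be the resulting coefficient of $\tilde x_{ij}$. The $v_{ij}$-component gives $\Gamma_{ij}F_{ij}(z)=0$. Under MPVCC-LICQ, the $z$-component then shows that $\Gamma$ and the coefficients of $g$ and $h$ vanish. By (15), $\alpha=\omega=0$. So LICQ is preserved, and the same argument shows that MFCQ is preserved. The lifting is not bounded.

**Example 3 (bounded and regular).** Let $\ell_1,\dots,\ell_l$ be the Lagrange polynomials for the nodes $1,\dots,l$. For each row, impose

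$$
\prod_{j=1}^l(u_i-j)=0,\qquad\sum_{j=1}^l\ell_j(u_i)x_{ij}=0,\qquad x_{ij}+\ell_j(u_i)\ge0,\quad j=1,\dots,l.
$$

The first equation fixes $u_i$ locally and has a nonzero derivative. The $z$-gradients of the other active constraints are exactly the gradients of the active $F_{ij}$. So this lifting is bounded and regular, and it has no pairs. By Theorem 3.4, it is not sound.

**Example 4 (few pairs).** The system $x\ge0$, $\prod_jx_{ij}=0$ for $i=1,\dots,m$ has no pairs. It is sound, because the gradient of the product vanishes in a row with two zeros, which makes the multipliers of that row nonnegative. Hence MPCC-ACQ cannot be omitted from Theorem 3.4.

For an affine example, write each row as $x^{(1)}+\dots+x^{(l)}$, where $x^{(j)}\ge0$ and $x^{(j)}_j=0$. Let $G_b$ be the sum of all entries of those $x^{(j)}$ for which $j-1$ has $b$-th bit 1, and define $H_b$ likewise for the bit 0. Complementarity says that at most one $x^{(j)}$ is nonzero. This lifting, in the style of [16], has $m\lceil\log_2l\rceil$ pairs. By Theorem 3.2, it has spurious points for $l\ge4$.

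Theorem 3.6 prevents the direct transfer of theorems stated under MPCC-MFCQ. A proof may still transfer if it uses the signs of the multipliers. We illustrate this with the relaxation of [8], following the usual multiplier argument. That relaxation replaces a pair by

$$
G\ge0,\qquad H\ge0,\qquad\varphi(G-t,H-t)\le0,
$$

where $\varphi(p,q)=pq$ if $p+q\ge0$, and $\varphi(p,q)=-(p^2+q^2)/2$ otherwise.

**Corollary 1.** *Let $t_k\searrow0$, and let $(z^k,u^k)$ be exact KKT points of this relaxation of the chain reformulation. If $z^k\to z^*$ and MPVCC-MFCQ holds at $z^*$, then $z^*$ is M-stationary for (1).*

**Proof.** Feasibility means $0\le\min\{G,H\}\le t_k$ for every pair. By backward induction in (2), $u^k$ converges to some $u^*$, and $(z^*,u^*)$ is feasible.

Let $(\alpha,\omega)$ be the total multipliers of $G$ and $H$ in a pair. If the constraint on $\varphi$ is inactive, both are nonnegative. If it is active, then $\min\{G,H\}=t_k$ and $\nabla\varphi=(H-t_k,G-t_k)$, so $\alpha\omega=0$. In both cases, a function with a nonzero multiplier has value at most $t_k$. Every limit of these multipliers, normalized or not, thus satisfies the sign and support conditions of M-stationarity at $(z^*,u^*)$.

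If the multipliers were unbounded, a normalized limit would give a nontrivial vanishing combination of constraint gradients. By Example 1, its matrix $\Gamma$ is supported on the active indices. MPVCC-MFCQ gives $(\lambda,\mu,\Gamma)=0$, and (15) gives $\alpha=\omega=0$, a contradiction. So a subsequence of the multipliers converges, and Example 1 shows that $z^*$ is M-stationary. $\square$

## 6. Conclusion

For $l\ge3$, no bounded data-independent $C^1$ lifting carries both the hypothesis and the conclusion of [13, Theorem 3.2] between MPVCC and MPCC. Under MPCC-ACQ, carrying back the conclusion alone costs exactly $m(l-1)$ pairs, and with that many pairs exact KKT points of a relaxation already yield M-stationarity. For affine systems, the same number is needed merely to exclude spurious local minimizers at points with at most $m+1$ active functions. For a single constraint with bounded values, any positive margin reduces this number to logarithmic order. The leading constant in Theorem 4.1(ii) remains open for $k\ge3$.
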